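\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{hyp}{Assumption}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\An}{\mathbb A}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\XX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H^{d-1}}
\newcommand{\se}{\mathsf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\div}{\operatorname{div}}

\begin{document}

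\title[Empirical Monge-Kantorovich superquantiles]{Square-root cancellation along sign curves and the convergence rate of empirical Monge-Kantorovich superquantiles for smooth densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Monge-Kantorovich superquantile is an average of the center-outward quantile function along a sign curve. We determine how much this averaging improves estimation from $n$ observations. The dimension is $d\geq3$, the reference measure is the spherical uniform, and the distribution has a smooth positive density on the closure of a smooth, bounded, uniformly convex domain. The unregularized empirical quantile function cannot converge faster than $n^{-1/d}$. We prove that the associated superquantile function converges at the rate $n^{-3/(2d)}$, up to logarithmic factors, uniformly over all directions and over compact sets of levels in $]0,1[$. The exponent is exact for this estimator. The upper bound passes to the multivariate conditional value at risk, and in dimension three it is parametric up to logarithms. The proof rests on estimates for the motion of the faces of the optimal cells, at scales much finer than the cells themselves.
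\end{abstract}

\maketitle

\noindent\emph{Keywords:} center-outward superquantiles, semi-discrete optimal transport, rates of convergence, Laguerre cells, conditional value at risk.

\medskip
\noindent\emph{AMS classifications:} 62G20, 62H12, 49Q22, 60D05.

\section{Introduction}

\subsection{Superquantiles and their estimation}
On the real line, the superquantile of level $\alpha$ is the mean of the quantiles of higher level. Bercu, Bigot and Thurin \cite{BBT} carried this notion to $\RR^d$ by means of the center-outward quantile function $Q$ of \cite{CGHH,HBCM}. This is the gradient of a convex function $\psi$ that pushes the spherical uniform distribution $U_d$ to the distribution $\nu$ of interest. Their superquantile function is
\begin{equation}\label{defS}
S(\alpha\varphi)=\frac1{1-\alpha}\int_\alpha^1Q(t\varphi)\,dt,\qquad 0<\alpha<1,\quad \varphi\in\Sph,
\end{equation}
and their multivariate conditional value at risk is $\rho_\alpha^S=\sup_\varphi\|S(\alpha\varphi)\|_1$.

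Replacing $\nu$ by the empirical measure of $n$ observations gives estimators $Q_n$ and $S_n$ with no tuning parameter. The map $Q_n$ is constant on each of $n$ convex cells, so its error is at least of order $n^{-1/d}$. It is natural to ask whether $S_n$ inherits this error.

A radius of the ball meets about $n^{1/d}$ cells. If the errors made on these cells behaved like independent centered variables, the error of $S_n$ would be of order
\begin{equation}\label{guess}
n^{-1/d}\times\big(n^{1/d}\big)^{-1/2}=n^{-3/(2d)}.
\end{equation}
However, every cell depends on the whole sample, and optimality alone forces no cancellation along a line. For instance, when Lebesgue measure is sent to the nearest point of a cubic lattice, the transversal error is constant along a line parallel to an axis. The purpose of this paper is to prove that \eqref{guess} is nevertheless the true rate for smooth distributions in dimension $d\geq3$.

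\subsection{Background on empirical transport maps}
The convergence theorems of \cite{BBT} are qualitative. The statistical study of superquantiles is raised there as a perspective, in its entropic version. For smooth transport maps, the empirical map is known to converge in $L^2$ at the rate $n^{-1/d}$ when $d\geq3$, see \cite{MBNW} and the earlier work \cite{GS}. Integrating such a bound along radii gives no gain.

Faster rates are known for averages over sets that are thick compared with a cell. They come from the linearization of the Monge-Amp\`ere equation, proposed in \cite{CLPS} and made quantitative in \cite{GHO}. Goldman and Huesmann \cite{GH} obtained Gaussian fluctuations for mesoscopic averages of the displacement in dimensions two and three. Gonz\'alez-Sanz, Mordant and Sheng \cite{GMS} proved that the empirical potential converges in $L^1$ at the rate $n^{-1/2}+n^{-2/d}$, up to logarithms, with a central limit theorem for $d\leq3$. Kono \cite{Kono} proved central limit theorems for smoothly weighted volume integrals of the map when $d\leq3$, and for integrals over smooth regions when $d=2$.

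These results assume a bounded reference density, which excludes $U_d$. More importantly, the curve in \eqref{defS} is thinner than any cell. The component of $S$ along $\varphi$ is an increment of $\psi$, as observed in \cite{BBT}. The other $d-1$ components depend on the position of the radius inside each cell, which the linearized equation does not describe. To our knowledge, no rate faster than $n^{-1/d}$ was available for $S_n$ in any dimension $d\geq3$.

\subsection{Main contributions}
Let $d\geq3$, and let $\nu$ have a smooth positive density on the closure of a smooth, bounded, uniformly convex domain. Fix $a>0$. Theorem \ref{thm:upper} states that, outside an event whose probability decays faster than any power of $n$,
\[
\Big\|\int_\alpha^\beta(Q_n-Q)(t\varphi)\,dt\Big\|\leq(\log n)^C\,n^{-3/(2d)}\sqrt{\beta-\alpha}
\]
simultaneously for all $\varphi\in\Sph$ and all $a\leq\alpha\leq\beta\leq1$. This gives the rate \eqref{guess}, up to logarithms, for superquantiles, for their contours and for $\rho^S_\alpha$. Theorem \ref{thm:lower} gives a lower bound with the same exponent for the $L^1$ error of $S_n$ on any open set.

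The proof relies on two deterministic estimates. Removing an observation moves a face at distance $R$ by at most $n^{-1}R^{1-d}$, up to logarithms. Rotating the ranks of the observations, by an angle that varies slowly with the level, carries the faces along almost rigidly. These rotations preserve the law of the sample. We use them to show that few faces are nearly tangent to a given radius, and to control the bias.

Several ideas are borrowed. Deducing variance bounds from the gradient of a Green function is standard in stochastic homogenization \cite{GO}. Lemma \ref{lem:lip} is a large-scale Lipschitz estimate in the tradition of \cite{AL,GHO}, and its use of the linearized Neumann problem is close to \cite{GMS}. Lemma \ref{lem:wegner} is analogous to Wegner's estimate for random operators \cite{Weg}. For the behavior of $Q$ at the origin, we use a theorem from the recent preprint of Wang and Li \cite{WL}.

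\subsection{Outline of the paper}
Section \ref{sec:def} contains the definitions and the facts that we need on $Q$. The size of the cells is bounded in Section \ref{sec:size}, and the motion of their faces is studied in Section \ref{sec:stab}. The main results are proved in Section \ref{sec:main}. Section \ref{sec:conc} lists the questions that remain open.

\section{Center-outward quantiles and superquantiles}\label{sec:def}

\subsection{Main definitions}
The following assumption is in force throughout.

\begin{hyp}\label{hyp}
The dimension is $d\geq3$. The set $\XX\subset\RR^d$ is open, bounded and uniformly convex, with a $C^\infty$ boundary. The distribution $\nu$ is carried by $\XX$, and its density $p$ is $C^\infty$ and positive on $\overline\XX$.
\end{hyp}

Let $\BB$ be the closed unit ball. The distribution $U_d$ has density $g(u)=c_d\|u\|^{1-d}$ on $\BB$. We write $B(u,\rho)$ for the intersection of $\BB$ with the closed ball of center $u$ and radius $\rho$, and $\An_b=\{u:b\leq\|u\|\leq1\}$.

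\begin{definition}
Let $\nu_n$ be the empirical measure of independent observations $X_1,\dots,X_n$ with distribution $\nu$. Let $\psi_n$ be a convex function such that $(\nabla\psi_n)_\#U_d=\nu_n$. The empirical quantile function $Q_n$ is any measurable selection of $\partial\psi_n$ in the open ball. The empirical superquantile function $S_n$ is given by \eqref{defS} with $Q_n$ in place of $Q$.
\end{definition}

We fix $a\in\,]0,1/4[$. All the annuli $\An_b$ below have $a/64\leq b\leq a$. We set
\[
\ell=n^{-1/d},\qquad r=\ell(\log n)^2,\qquad \varkappa=(\log n)^{-2}.
\]
Constants $C$ depend only on $\nu$ and $a$, and $n$ is always large enough. We write $A\lesssim B$ for $A\leq(\log n)^CB$, and $A\asymp B$ for $B/C\leq A\leq CB$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$, uniformly in the parameters on which it depends. This property is stable under intersections of polynomially many events.

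We shall use three times the following \emph{iteration principle}. Suppose that $K_0\leq n^C$ and $K_{j+1}\leq K_j/2+B$, where $B\geq n^{-C}$. Then $K_j\leq3B$ as soon as $j\geq(\log n)^2/C$.

\subsection{Regularity of the quantile function}

\begin{thm}[Behavior at the median, \cite{WL}]\label{thm:WL}
Under Assumption \ref{hyp}, $Q$ is a homeomorphism from the open unit ball onto $\XX$. Translate $\nu$ so that $Q(0)=0$, and let $\psi(0)=0$. Then, as $t\to0$, the functions $t^{-1-1/d}\psi(tu)$ converge locally uniformly to a positive multiple of $\|u\|^{1+1/d}$.
\end{thm}

The first assertion is \cite[Theorems 1.3, 1.4 and Proposition 7.6]{WL}. The second one is the equivalence (1.8) of that paper. It applies because the Monge-Amp\`ere measure of $\psi$ has density $g/p(Q)$, and $p(Q)$ is continuous at the origin. We keep the normalization of Theorem \ref{thm:WL}, and we set $F=Q^{-1}=\nabla\psi^*$ and
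\[
c(u,y)=\psi(u)-\psi(y)-\langle Q(y),u-y\rangle,\qquad A=g\,(D^2\psi)^{-1}.
\]

\begin{lem}\label{lem:reg}
The function $\psi$ is smooth with positive definite Hessian on $\BB\setminus\{0\}$, up to the sphere. As $t\to0$, the functions $t^{-d-1}\psi^*(tx)$ converge in $C^\infty_{\rm loc}(\RR^d\setminus\{0\})$ to a positive multiple of $\|x\|^{d+1}$. The map $F$ is Lipschitz on $\overline\XX$ and, with $x=Q(y)$ and $x'=Q(u)$,
\begin{equation}\label{cost}
C^{-1}\Big(\|u-y\|^2+(\|x\|+\|x'\|)^{d-1}\|x-x'\|^2\Big)\leq c(u,y)\leq C\|x-x'\|^2 .
\end{equation}
\end{lem}

\begin{proof}
As $Q$ is injective, $\psi$ is strictly convex. Caffarelli's interior theory \cite[Chapter 4]{Fig} shows that it is smooth in the punctured open ball. The rescaled functions $\psi_t$ of Theorem \ref{thm:WL} solve $\det D^2\psi_t=g/p(t^{1/d}\nabla\psi_t)$ and have a strictly convex limit. The interior estimates are therefore uniform in $t$ on compact subsets of $\RR^d\setminus\{0\}$. Hence the convergence is smooth on these sets, and so is that of the Legendre transforms.

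In particular, $D^2\psi\geq I/C$ near the origin. Mollifying $\psi$ there and gluing with a cutoff, we obtain a smooth function $\tilde\psi$ with positive definite Hessian, equal to $\psi$ outside a small ball. Its gradient maps the open ball onto $\XX$. It pushes the density $p(\nabla\tilde\psi)\det D^2\tilde\psi$, which is smooth and positive on $\BB$, to $\nu$. The global regularity theorem for smooth positive densities on smooth uniformly convex domains \cite{Caf,Urb} then gives smoothness up to the sphere.

It follows that the eigenvalues of $D^2\psi^*(x)$ are $\asymp\|x\|^{d-1}$ on $\overline\XX$. Thus $F$ is Lipschitz and $\psi$ is strongly convex. Since also $c(u,y)=\psi^*(x)-\psi^*(x')-\langle F(x'),x-x'\rangle$, Taylor's formula gives \eqref{cost}.
\end{proof}

\subsection{Test functions for the linearized equation}
For $z\in\BB$ and $\varepsilon>0$, let $\theta_z$ be a smooth probability density on $\BB$, obtained by normalizing a fixed bump function, supported in $B(z,\varepsilon)$ and such that $\|D^j\theta_z\|\leq C_j\varepsilon^{-d-j}$.

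\begin{lem}\label{lem:dipole}
Let $\varepsilon\leq\rho\leq\varkappa^3$, $z\in\An_{a/32}$ and $z'\in B(z,16\rho)$. There are smooth functions $\chi$ and $f$ on $\BB$, vanishing for $\|v\|\leq\|z\|-\varkappa^2/2$, such that $A\nabla\chi$ is tangent to the sphere,
\[
-\div(A\nabla\chi)=\theta_z-\theta_{z'}+f,\qquad \int f=0,\qquad \|f\|_{C^1}\lesssim\rho,
\]
and, for $j=0,1,2$,
\begin{equation}\label{dipole}
\|D^j\chi(v)\|\lesssim\frac{\rho}{\|v-z\|+\rho}\,\big(\dist(v,\{z,z'\})+\varepsilon\big)^{2-d-j}.
\end{equation}
\end{lem}

\begin{proof}
Extend $A$ from $\An_{a/64}$ to a smooth, symmetric, uniformly elliptic field on $\BB$. Its Neumann function satisfies $|\mathcal N(v,y)|\leq C\|v-y\|^{2-d}$, see \cite{CK}. Schauder estimates in each variable give $\|D_v^jD_y^i\mathcal N\|\leq C_{ij}\|v-y\|^{2-d-i-j}$.

The function $\chi_0=\int\mathcal N(\cdot,y)(\theta_z-\theta_{z'})(y)\,dy$ satisfies \eqref{dipole} for every $j$. Indeed, use $i=1$ when $\|v-z\|\geq40\rho$. Otherwise use $i=0$, together with Schauder estimates at scale $\varepsilon$ near $z$ and $z'$.

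Multiply $\chi_0$ by a radial cutoff that goes from $0$ to $1$ as $\|v\|$ goes from $\|z\|-\varkappa^2/2$ to $\|z\|-\varkappa^2/4$. This defines $\chi$. The error $f$ is supported in the transition shell, where $\chi_0$ and its derivatives are $\lesssim\rho$. Its integral vanishes by the divergence theorem.
\end{proof}

The next lemma solves the linearized equation across the pole of $g$.

\begin{lem}\label{lem:pole}
Let $f\in C^1(\BB)$ vanish outside $\An_{a/2}$, with $\int f=0$. There is $\Theta\in C^2(\overline\XX)$ such that $\|D^2\Theta(x)\|\leq C\|f\|_{C^1}\|x\|^{d-5/2}$ and, for every Lipschitz function $h$,
\begin{equation}\label{poleid}
\int\langle\nabla\Theta(Q),\nabla h\rangle\,dU_d=\int hf\,du.
\end{equation}
\end{lem}

\begin{proof}
Let $\|f\|_{C^1}=1$ and $G=p\,(D^2\psi^*)^{-1}$, so that $G\geq I/C$. Consider the space of $v\in H^1(\XX)$ such that $\int\langle G\nabla v,\nabla v\rangle<\infty$, modulo constants. The Lax-Milgram theorem gives $\Theta$ in this space, with energy at most $C$, such that $\int\langle G\nabla\Theta,\nabla v\rangle\,dx=\int v(Q)f\,du$ for every $v$. The choice $v=h\circ F$ gives \eqref{poleid}. Away from the origin, the bound on $D^2\Theta$ follows from Schauder estimates.

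On the sphere $\|x\|=t$, with $e=x/t$, Lemma \ref{lem:reg} gives
\[
G=G_0t^{1-d}\big(I-(1-1/d)\,e\otimes e+o(1)\big)
\]
for a constant $G_0>0$. Let $H(t)$ be the energy of $\Theta$ in the ball of radius $t$. For small $t$, the equation gives $H(t)=\int_{\|x\|=t}(\Theta-\bar\Theta)\langle G\nabla\Theta,e\rangle$, where $\bar\Theta$ is the mean over that sphere. Let $N_1$ and $N_2$ be the $L^2$ norms, on the sphere, of the tangential and radial derivatives of $\Theta$. By the Poincar\'e inequality on the sphere,
\[
H(t)\leq G_0t^{1-d}\,\frac{tN_1}{\sqrt{d-1}}\Big(\frac{N_2}d+o(N_1+N_2)\Big),
\]
while $H'(t)=(1+o(1))\,G_0t^{1-d}(N_1^2+N_2^2/d)$. Hence, for small $t$,
\[
tH'(t)\geq\big(2\sqrt{d(d-1)}-o(1)\big)H(t)\geq(2d-2)H(t),
\]
and $H(t)\leq Ct^{2d-2}$. The mean of $\|\nabla\Theta\|^2$ over $\{t/2\leq\|x\|\leq2t\}$ is thus at most $Ct^{2d-3}$. Schauder estimates on this shell, which are uniform by Lemma \ref{lem:reg}, give $\|\nabla\Theta\|\leq Ct^{d-3/2}$ and $\|D^2\Theta\|\leq Ct^{d-5/2}$ for $\|x\|=t$. In particular, $\Theta$ is $C^2$ at the origin.
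\end{proof}

\section{The size of the cells}\label{sec:size}

\subsection{A Lipschitz estimate}
The following lemma will be applied first to $\psi_n-\psi$, and then to the variations of the dual weights. Let $w$ be a bounded function of bounded variation in the open ball. Let $\se$ and $\varsigma$ be finite positive measures on $\BB$, let $\lambda\geq0$, and let $\ell\leq\delta\leq\ell^{1/(d+1)}$. We set
\begin{gather*}
\cE(u,\rho)=\Big(\frac{\se(B(u,\rho))}{\rho^d}\Big)^{1/2},\qquad
\cO(u,\rho)=\min_{w_0\in\RR}\Big(\frac1{\rho^{d+2}}\int_{B(u,\rho)}|w-w_0|^2\Big)^{1/2},\\
W(u)=\lambda+\int(\|u-y\|+\delta)^{1-d}\,d\varsigma(y),\qquad
[\chi]_j(u)=\max_{1\leq i\leq j}\ \max_{B(u,3\delta)}\|D^i\chi\|,
\end{gather*}
and we assume that $W_0=\lambda+\varsigma(\BB)$ is positive.

\begin{lem}\label{lem:lip}
Let $a/32\leq b\leq a/4$. Suppose that the following hold for all $u\in\An_b$, all $\rho\in[\delta,\varkappa^2]$ and all smooth $\chi$ vanishing outside $\An_b$, with $W^*=(\rho/\delta)^dW(u)$.
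\begin{enumerate}
\item[(a)] $\rho^{-d}|Dw|(B(u,\rho))+\cO(u,\rho)\lesssim\cE(u,\rho)$.
\item[(b)] $\cE(u,\rho)^2\lesssim(\cO(u,8\rho)+W^*)(\cE(u,8\rho)+W^*)$.
\item[(c)] $\big|\int\langle A\nabla\chi,Dw\rangle\big|\lesssim\delta\int[\chi]_2\,d|Dw|+\lambda\int[\chi]_1\,du+\int|\chi|\,d\varsigma$.
\item[(d)] $|Dw|(\An_b)\lesssim W_0$ and $\se(\An_b)\leq n^CW_0^2$.
\end{enumerate}
Then $\cE(u,\delta)\lesssim W(u)$ for all $u\in\An_{b+\varkappa}$.
\end{lem}

\begin{proof}
Let $\Lambda$ be a power of $\log n$, to be chosen last. Until then, the exponents hidden in $\lesssim$ do not depend on $\Lambda$. Put $\rho=\Lambda^{d+1}\delta$ and $\varepsilon=\rho/\Lambda$. Define $W_\rho$ as $W$, with $\rho$ in place of $\delta$. This function varies by a bounded factor on balls of radius $10\rho$. Moreover, $W_0/C\leq W_\rho\leq W$ and $W^*\leq\Lambda^mW_\rho$, where $m=2d(d+1)$. Let
\[
K(t)=\sup_{u\in\An_t}\frac{\cE(u,\rho)}{W_\rho(u)}.
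\]
Fix $t\in[b+\varkappa/2+\varkappa^2,b+\varkappa]$ and $u\in\An_t$, and write $K=K(t-\varkappa^2)$. By covering, $\cE(u,10\rho)\leq CKW_\rho(u)$.

Let $\bar w(z)=\int w\theta_z$. Applying (a) on balls of radius $2\varepsilon$ with bounded overlap gives $\int_{B(u,8\rho)}|w-\bar w|^2\lesssim\varepsilon^2\se(B(u,10\rho))$. Hence
\begin{equation}\label{osc}
\cO(u,8\rho)\lesssim\Lambda^{-1}KW_\rho(u)+\rho^{-1}\osc_{B(u,8\rho)}\bar w.
\end{equation}
For $z,z'\in B(u,8\rho)$, take $\chi$ and $f$ from Lemma \ref{lem:dipole}. Then
\[
\bar w(z)-\bar w(z')=\int\langle A\nabla\chi,Dw\rangle-\int wf.
\]
The last integral is $\lesssim\rho W_0$ in absolute value, by (d) and the Poincar\'e inequality on $\An_b$. By \eqref{dipole}, with $[\chi]_0=|\chi|$,
\[
[\chi]_j(v)\lesssim\Lambda^d\rho\,(\|v-u\|+\rho)^{1-d-j},\qquad j=0,1,2.
\]
The last two terms of (c) are thus $\lesssim\Lambda^d\rho W_\rho(u)$. The support of $[\chi]_2$ lies in $\An_{t-\varkappa^2}$, where $|Dw|(B(v,\rho))\lesssim\rho^dKW_\rho(v)$ by (a). Therefore
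\[
\delta\int[\chi]_2\,d|Dw|\lesssim\delta\Lambda^dK\int\frac{\rho\,W_\rho(v)}{(\|v-u\|+\rho)^{d+1}}\,dv\leq C\delta\Lambda^dKW_\rho(u).
\]
For the last inequality, fix $y$ in the integral defining $W_\rho$, and distinguish whether $\|v-y\|\geq\|u-y\|/2$ or not.

Returning to \eqref{osc}, we find $\cO(u,8\rho)\lesssim(K/\Lambda+\Lambda^d)W_\rho(u)$. Then (b) yields
\[
K(t)^2\lesssim\Lambda^{-1}(K+\Lambda^{m+1})^2.
\]
We can now choose $\Lambda$ so that $K(t)\leq K(t-\varkappa^2)/2+\Lambda^{m+1}$. By (d), $K(b+\varkappa/2)\leq n^C$. The iteration principle gives $K(b+\varkappa)\lesssim1$, which implies the claim.
\end{proof}

\subsection{Admissible measures}
Denote by $\mathcal W_\infty$ the $\infty$-Wasserstein distance.

\begin{definition}
A probability measure $\nu'=\sum_i\pi_i\delta_{x_i}$ with at most $n$ distinct atoms in $\XX$ is admissible if $\mathcal W_\infty(\nu',\nu)\leq r$ and if $\pi_i\geq1/n$ for all indices but at most one. An index with $0<\pi_i<1/n$ is called light. A sample is good if its points are distinct and $\mathcal W_\infty(\nu_n,\nu)\leq\ell\log n$.
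\end{definition}

By \cite[Theorem 1.1]{GTS}, for every $D$ one has $\mathcal W_\infty(\nu_n,\nu)\leq C_D(\log n/n)^{1/d}$ with probability $1-O(n^{-D})$. Hence the sample is good w.o.p.

Let $\nu'$ be admissible. We call $y_i=F(x_i)$ its \emph{sites}. Its potential has the form $\psi+h$, where
\[
h(u)=\max_i\{w_i-c(u,y_i)\}
\]
and the weights $w_i$ are unique up to a common constant. The \emph{cell} $L_i\subset\BB$ is the closed convex set on which $i$ attains the maximum, and $U_d(L_i)=\pi_i$. We put $T(u)=y_i$ on $L_i$, so that $\nabla h=Q(T)-Q$ almost everywhere.

\begin{prop}\label{prop:size}
There is $\delta$ with $\ell\leq\delta\lesssim\ell$ such that, for every admissible measure,
\begin{equation}\label{global}
\int c(u,Tu)\,dU_d\leq Cr^2,
\end{equation}
and every $u\in L_i$ satisfies $\|u-y_i\|<\ell^{1/(d+1)}$. If moreover $u\in\An_{a/16}$, then $\|u-y_i\|<\delta$.
\end{prop}

\begin{proof}
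Let $\Pi$ be a coupling of $U_d$ and $\sum\pi_i\delta_{y_i}$ under which $\|Q(y)-Q(v)\|\leq r$. Then $\|y-v\|\leq Cr$ and $c(v,y)\leq Cr^2$. We have $w_i\leq h(v)+c(v,y_i)$, with equality on $L_i$. Thus, for every function $\eta\geq0$ and every constant $h_0$,
\begin{equation}\label{compare}
\int\eta(Tv)\big(h(v)-h_0+c(v,Tv)\big)\,dU_d\leq\int\eta(y)\big(h(v)-h_0+c(v,y)\big)\,d\Pi.
\end{equation}
The choice $\eta=1$ gives \eqref{global}.

If $u\in L_i$ and $R=\|u-y_i\|$, then $R^2/C\leq c(u,y_i)\leq h(y_i)-h(u)$. Morrey's inequality gives
\begin{equation}\label{morrey}
R^{2d+1}\leq C\int_{B(u,R)}\|\nabla h\|^{d+1}.
\end{equation}
By \eqref{cost} and \eqref{global}, the right-hand side is at most $Cr^2$. Hence $R=o(\ell^{1/(d+1)})$ uniformly. In particular, $\|\nabla h\|^2\asymp\|Tu-u\|^2\asymp c(u,Tu)$ on $\An_{a/64}$.

Let $M(b)$ be the larger of $r$ and $\sup\{\|u-y_i\|:u\in L_i\cap\An_b\}$. For $b\in[a/32,a/16]$, we apply Lemma \ref{lem:lip} with
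\[
w=h,\qquad \se=\|\nabla h\|^2du,\qquad\lambda=r,\qquad\varsigma=0,\qquad\delta=CM(b-\varkappa).
\]
Condition (a) follows from the Cauchy-Schwarz and Poincar\'e inequalities, and (d) follows from \eqref{global}. For (b), use \eqref{compare} with a $\rho^{-1}$-Lipschitz cutoff $\eta$ equal to $1$ on $B(u,2\rho)$ and to $0$ outside $B(u,3\rho)$. This gives
\[
\int_{B(u,\rho)}\|\nabla h\|^2\leq Cr^2\rho^d+\frac C\rho\int_{B(u,4\rho)}|h-h_0|\,(\|\nabla h\|+r).
\]
For (c), note that $Tu-u=(D^2\psi(u))^{-1}\nabla h(u)+O(\delta\|\nabla h(u)\|)$. Expanding $\chi(Tu)-\chi(u)$, we obtain
\begin{equation}\label{linearize}
\Big|\int\langle A\nabla\chi,\nabla h\rangle\,du-\int\chi\circ F\,d(\nu'-\nu)\Big|\leq C\delta\int[\chi]_2\|\nabla h\|\,du.
\end{equation}
The coupling $\Pi$ bounds the integral against $\nu'-\nu$ by $Cr\int[\chi]_1du$.

The lemma gives $\int_{B(u,\delta)}\|\nabla h\|^2\lesssim\delta^dr^2$ for $u\in\An_{b+\varkappa}$. As $\|\nabla h\|\leq C\delta$ on this ball, \eqref{morrey} yields
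\[
M(b+\varkappa)^{2d+1}\lesssim M(b-\varkappa)^{2d-1}r^2.
\]
By Young's inequality, $M(b+\varkappa)\leq M(b-\varkappa)/2+(\log n)^Cr$. The iteration principle gives $M(a/16)\lesssim\ell$.
\end{proof}

From now on, $\delta$ is the number given by Proposition \ref{prop:size}. Inequality \eqref{linearize} holds with this $\delta$ whenever $\chi$ vanishes outside $\An_{a/2}$.

\begin{lem}\label{lem:mean}
Let $h=\psi_n-\psi$. If $z,z'\in\An_a$ and $\|z-z'\|\leq16\sqrt\ell$, then $|\EE[h(z)-h(z')]|\lesssim\ell^2$.
\end{lem}

\begin{proof}
Take $\chi$ and $f$ from Lemma \ref{lem:dipole} with $\varepsilon=\delta$ and $\rho=\sqrt\ell$. Then $\int[\chi]_2\lesssim1$ and $\|f\|_{C^1}\lesssim\sqrt\ell$. Take $\Theta$ from Lemma \ref{lem:pole}.

For a good sample, $\|\nabla h\|\leq C\delta$ on $\An_{a/16}$. By \eqref{linearize}, $h(z)-h(z')$ therefore equals
\[
\int\chi\circ F\,d(\nu_n-\nu)-\int hf
\]
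up to an error $\lesssim\ell^2$. By \eqref{poleid} and Taylor's formula,
\[
\Big|\int hf-\int\Theta\,d(\nu_n-\nu)\Big|\lesssim\sqrt\ell\int(\|Q\|+\|Q_n\|)^{d-5/2}\|Q_n-Q\|^2\,dU_d.
\]
By \eqref{cost} and \eqref{global}, the set where $\|Q\|+\|Q_n\|\geq\ell^{1/3}$ contributes at most $C\ell^{-1/2}r^2$ to the last integral. Its complement has mass at most $C\ell^{d/3}$, and it contributes at most $C\ell^{(2d-1/2)/3}\leq\ell^{3/2}$.

Thus, for a good sample, $h(z)-h(z')$ is within $\lesssim\ell^2$ of the centered variable $\int(\chi\circ F-\Theta)\,d(\nu_n-\nu)$. Both variables are always bounded by $n^C$, so the other samples are negligible.
\end{proof}

\section{The motion of the faces}\label{sec:stab}

For an admissible measure and $i\neq j$, put $d_{ij}=\|x_j-x_i\|$, $\bn_{ij}=(x_j-x_i)/d_{ij}$ and
\[
\Delta_{ij}(u)=w_j-c(u,y_j)-w_i+c(u,y_i).
\]
This function is affine, with gradient $x_j-x_i$. It is nonpositive on $L_i$ and nonnegative on $L_j$. Its zero set is a hyperplane $H_{ij}$, at distance $|\Delta_{ij}(u)|/d_{ij}$ from $u$. We write $\Sigma_{ij}=L_i\cap L_j$ and $\sigma_{ij}=\int_{\Sigma_{ij}}g\,d\cH$, and we call $i$ and $j$ neighbors if $\sigma_{ij}>0$.

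We shall differentiate along compact paths of admissible measures. To make the $\sigma_{ij}$ finite, replace $g$ in $B(0,\varepsilon)$ so that it becomes continuous, keeping its integral and the bound $g\geq c_d$. By uniqueness and compactness, the normalized weights depend continuously on the sites, on the masses and on $\varepsilon\geq0$. Hence, on a given path, the strict bounds on $\|u-y_i\|$ in Proposition \ref{prop:size} persist for small $\varepsilon$. In this section we work with this modified density. No estimate will depend on $\varepsilon$, and we let $\varepsilon\to0$ in the conclusions of Propositions \ref{prop:resample} and \ref{prop:twist}.

For a continuous positive density, the masses of the cells are $C^1$ functions of the sites and weights, as long as they are positive and the sites are distinct. Along a path, one has
\begin{equation}\label{massder}
\dot\pi_i=-\sum_j\frac1{d_{ij}}\int_{\Sigma_{ij}}g\,\partial_t\Delta_{ij}\,d\cH,
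\end{equation}
see \cite{KMT,GKL}. The derivative with respect to the weights is the Laplacian of a connected graph. By the implicit function theorem, the normalized weights are $C^1$ along $C^1$ paths of sites and masses.

Here are some consequences of Proposition \ref{prop:size}. Suppose that $L_i$ meets $\An_{a/10}$, or that $y_i\in\An_{a/10}$. Then $L_i$ is convex with diameter at most $2\delta$, so that
\begin{equation}\label{cellfacts}
\sum_j\sigma_{ij}\lesssim\ell^{d-1},\qquad\sum_j\sigma_{ij}d_{ij}\lesssim\ell^d.
\end{equation}
Unless $i$ is light, $L_i$ has volume at least $\ell^d/C$, and it thus contains a ball of radius $\gtrsim\ell$. A ball $B(u,\rho)\subset\An_{a/10}$ with $\rho\geq\delta$ meets at most $Cn\rho^d$ cells and contains at most $Cn\rho^d$ sites. Finally, let
\[
\gamma(u,y)=\frac1n(\|u-y\|+\ell)^{1-d}.
\]
Comparing sums with integrals, we have for $u,u'\in\An_{a/2}$
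\begin{equation}\label{gammasum}
\sum_k\gamma(u,y_k)\lesssim1,\qquad\sum_k\gamma(u,y_k)\gamma(u',y_k)\lesssim\frac1n(\|u-u'\|+\ell)^{2-d}.
\end{equation}

\subsection{The discrete linearized equation}

\begin{lem}\label{lem:discrete}
Consider an admissible measure and real numbers $q_i$ such that
\begin{equation}\label{disceq}
\sum_jJ_{ij}=\sum_j\sigma_{ij}\lambda_{ij}+s_i,\qquad\text{where}\quad J_{ij}=\frac{\sigma_{ij}}{d_{ij}}(q_i-q_j).
\end{equation}
Assume that $\lambda_{ij}=-\lambda_{ji}$, that $|\lambda_{ij}|\leq\lambda$, and that $\lambda_{ij}=0$ unless $\Sigma_{ij}\subset\An_{a/4}$. Assume that either $\lambda=0$ or all the $s_i$ vanish. If there is a light index, assume that $q$ takes the same value there as at one of its neighbors. Define $W$ from $\lambda$ and $\varsigma=\sum|s_i|\delta_{y_i}$. Then
\[
|q_i-q_j|\lesssim W(u)\,d_{ij}
\]
whenever $u\in\An_{a/2}$, the indices $i,j$ are not light, and $y_i,y_j\in B(u,10\delta)$.
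\end{lem}

The indices $i$ and $j$ need not be neighbors, and $d_{ij}$ may be much smaller than $\ell$.

\begin{proof}
We may assume that $W_0>0$, since otherwise $q$ is constant. Let $w$ be equal to $q_i$ on $L_i$. With sums over unordered pairs,
\[
Dw=\sum(q_j-q_i)\,\bn_{ij}\,\cH|_{\Sigma_{ij}},\qquad\text{and we set}\qquad\se=\sum\frac{(q_i-q_j)^2}{d_{ij}}\,g\,\cH|_{\Sigma_{ij}}.
\]
Let $D\subset\An_{a/10}$ and let $D'$ be its $4\delta$-neighborhood in $\BB$. By \eqref{cellfacts} and the condition at the light index, we have for $k=0,1,2$ and $w_0\in\RR$
\begin{equation}\label{facesum}
\sum_{\Sigma_{ij}\cap D\neq\emptyset}\sigma_{ij}d_{ij}\big(|q_i-w_0|^k+|q_j-w_0|^k\big)\lesssim\int_{D'}|w-w_0|^k.
\end{equation}
We first check the conditions of Lemma \ref{lem:lip} with $b=a/4$.

\smallskip\noindent\emph{Condition} (a). The bound on $|Dw|$ follows from Cauchy-Schwarz and \eqref{facesum} with $k=0$. For $\cO$, we use an argument from the theory of finite volumes \cite{EGH}. For almost all $v$ and $v+z$ in $B(u,\rho)$, summing over the faces crossed by $[v,v+z]$,
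\[
|w(v+z)-w(v)|^2\leq\sum\frac{(q_i-q_j)^2}{d_{ij}|\langle\bn_{ij},z\rangle|}\ \sum d_{ij}|\langle\bn_{ij},z\rangle|.
\]
By monotonicity, the second sum equals $\langle Q(T(v+z))-Q(Tv),z\rangle\leq C\rho^2$. The face $\Sigma_{ij}$ is crossed for a set of $v$ of volume at most $|\langle\bn_{ij},z\rangle|\,\cH(\Sigma_{ij}\cap B(u,\rho))$. Integrating in $v$ and then in $z$ gives $\cO(u,\rho)\leq C\cE(u,\rho)$.

\smallskip\noindent\emph{Condition} (b). Let $\eta$ be the cutoff used in Proposition \ref{prop:size}, and $\eta_i=\eta(y_i)$. Multiply \eqref{disceq} by $\eta_i(q_i-w_0)$, where $w_0$ attains $\cO(u,8\rho)$, and sum by parts. The increment of the multiplier is
\[
\eta_i(q_i-q_j)+(\eta_i-\eta_j)(q_j-w_0),\qquad\text{with }|\eta_i-\eta_j|\leq Cd_{ij}/\rho.
\]
Moreover, $|s_i|\leq C\rho^{d-1}W(u)$ when $\eta_i\neq0$. Writing $\cE$ and $\cO$ for the values at $(u,8\rho)$, Cauchy-Schwarz and \eqref{facesum} give
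\[
\cE(u,\rho)^2\lesssim\cE\,\cO+\lambda(\cE+\cO)+(\rho/\delta)^dW(u)\,\cO.
\]

\smallskip\noindent\emph{Condition} (c). Multiply \eqref{disceq} by $\chi(y_i)$ and sum by parts. For $v\in\Sigma_{ij}$,
\[
\frac{\chi(y_j)-\chi(y_i)}{d_{ij}}=\big\langle(D^2\psi(v))^{-1}\nabla\chi(v),\bn_{ij}\big\rangle+O\big(\delta[\chi]_2(v)\big).
\]
The left-hand side of \eqref{disceq} thus gives $\int\langle A\nabla\chi,Dw\rangle+O(\delta\int[\chi]_2\,d|Dw|)$. By \eqref{cellfacts}, the right-hand side gives a term $\lesssim\lambda\int[\chi]_1+\int|\chi|\,d\varsigma$.

\smallskip\noindent\emph{Condition} (d). If the $s_i$ vanish, multiplying \eqref{disceq} by $q_i$ gives
\[
\se(\BB)\leq C\lambda|Dw|(\An_{a/4})\lesssim\lambda\,\se(\BB)^{1/2},
\]
and (d) follows.

If $\lambda=0$, normalize so that $W_0=1$ and $\int_{\An_a}w=0$. For every bounded nondecreasing function $G$,
\begin{equation}\label{monotest}
\sum J_{ij}\,(G(q_i)-G(q_j))\leq\sup|G|,
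\end{equation}
and all the terms are nonnegative. Indicator functions give $|J_{ij}|\leq1$. Hence $|Dw|(\BB)\leq Cn^2$, and by the Poincar\'e inequality $|q_i|\leq Cn^3$ for the cells meeting $\An_{a/10}$. This proves the bound on $\se$.

Next, take $G(0)=0$ and $G'(t)=(1+|t|)^{-1}\mathbf 1_{|t|\leq n^4}$ in \eqref{monotest}. Summing over the faces that meet $\An_{a/10}$, we get
\[
\sum\frac{\sigma_{ij}(q_i-q_j)^2}{d_{ij}(1+|q_i|+|q_j|)}\leq5\log n.
\]
For $t\in[a/8,a/4]$, Cauchy-Schwarz, \eqref{facesum} and the Poincar\'e inequality now give
\[
|Dw|(\An_t)^2\lesssim1+\int_{\An_{t-\varkappa}}|w|\leq1+C|Dw|(\An_{t-\varkappa}).
\]
Young's inequality and the iteration principle yield $|Dw|(\An_{a/4})\lesssim1$.

\smallskip
Lemma \ref{lem:lip} applies. Together with (a), it shows that for $u\in\An_{a/2}$
\begin{equation}\label{localBV}
|Dw|(B(u,22\delta))\lesssim\ell^dW(u).
\end{equation}
It remains to pass from this average bound to individual pairs.

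\smallskip\noindent\emph{The current through one face.} For $t\in[20\delta,21\delta]$, let $I_t=\{k:\|y_k-u\|\leq t\}$. Let $l,m\in I_{20\delta}$ with $q_l>q_m$, and sum \eqref{disceq} over $\{k\in I_t:q_k\geq q_l\}$. The currents from this set to the rest of $I_t$ are nonnegative, and $J_{lm}$ is one of them. Hence
\[
J_{lm}\lesssim\ell^{d-1}W(u)+\sum_{k\in I_t,\,k'\notin I_t}|J_{kk'}|.
\]
A given pair appears in the last sum for a set of $t$ of length at most $Cd_{kk'}$. Averaging in $t$ and using \eqref{localBV}, we obtain
\begin{equation}\label{current}
|J_{lm}|\lesssim\ell^{d-1}W(u).
\end{equation}

\smallskip\noindent\emph{Conclusion.} Choose balls of a common radius $2R\gtrsim\ell$ inside $L_i$ and $L_j$. Let $P$ be the convex hull of the concentric balls of radius $R$. With $\Delta_{ii}=0$, the convex function $\max_k\Delta_{ik}$ is nonnegative, vanishes on $L_i$, and is at most $22\delta d_{ij}$ on $L_j$. Its subgradients on $P$ therefore have norm at most $22\delta d_{ij}/R$. At a point of $L_l$, one of these subgradients is $x_l-x_i$. So every face $\Sigma_{lm}$ meeting $P$ satisfies $d_{lm}\lesssim d_{ij}$, and there are $\lesssim1$ such faces. Integrating along parallel segments joining the two balls, and using \eqref{current}, we get
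\[
R^{d-1}|q_i-q_j|\leq C|Dw|(P)\leq C\sum_{\Sigma_{lm}\cap P\neq\emptyset}d_{lm}|J_{lm}|\lesssim d_{ij}\,\ell^{d-1}W(u).\qedhere
\]
\end{proof}

\subsection{Replacing one observation}
Let $X'_1,\dots,X'_n$ be a second sample, with sites $y'_k$. A superscript $(k)$ indicates that $X_k$ has been replaced by $X'_k$. We put $\gamma_k(u)=\gamma(u,y_k)+\gamma(u,y_k')$, and we denote by $\nu_n^{-k}$ the empirical measure of the $X_i$ with $i\neq k$.

\begin{prop}\label{prop:resample}
Suppose that $\nu_n$, $\nu_n^{(k)}$ and $\nu_n^{-k}$ are admissible. If $u\in\An_{a/2}$, $i,j\neq k$ and $y_i,y_j\in B(u,10\delta)$, then the constant $\Delta_{ij}-\Delta_{ij}^{(k)}$ satisfies
\[
|\Delta_{ij}-\Delta_{ij}^{(k)}|\lesssim\gamma_k(u)\,d_{ij}.
\]
\end{prop}

\begin{proof}
The measures $(1-t)\nu_n+t\nu_n^{-k}$ are admissible, and $k$ is their light index for $0<t<1$. By \eqref{massder}, $q_i=\dot w_i$ solves \eqref{disceq} with $\lambda=0$, $s_k=-1/n$, and $s_i=1/(n(n-1))$ for $i\neq k$. The minimum of $q$ can only be attained at $k$, so that $\sum_j|J_{kj}|=1/n$.

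Replace $q_k$ by the smallest value of $q$ among the neighbors of $k$. This changes the $s_i$ only at $k$ and at its neighbors, by at most $2/n$ in total. By Proposition \ref{prop:size}, these neighbors $j$ satisfy $\gamma(u,y_j)\lesssim\gamma(u,y_k)$. Together with \eqref{gammasum}, this gives $W(u)\lesssim\gamma(u,y_k)$. Lemma \ref{lem:discrete} yields $|\dot w_i-\dot w_j|\lesssim\gamma(u,y_k)d_{ij}$.

Integrate in $t$, using the continuity at $t=1$ of the weights of index other than $k$. Then argue in the same way between $\nu_n^{(k)}$ and $\nu_n^{-k}$.
\end{proof}

\subsection{Rotating the ranks}
Let $\Omega$ be a smooth function from $[0,\infty[$ to the skew-symmetric matrices, vanishing on $[0,a/2]$. Put $|\Omega|=\sup(\|\Omega\|+\|\Omega'\|)$. The associated \emph{twist} is the flow
\[
\Phi_t(u)=\exp\big(t\,\Omega(\|u\|)\big)u,\qquad0\leq t\leq1.
\]
It rotates each sphere, so it preserves $U_d$. We let it act on a sample through its sites, and we mark the resulting objects with a superscript $t$. The twisted sample has the same law as the original one. If $|\Omega|\leq1$, the map $Q\circ\Phi_t\circ F$ preserves $\nu$ and is $C$-Lipschitz. The twists of a good sample are then admissible.

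\begin{prop}\label{prop:twist}
Suppose that the twisted samples are admissible for $0\leq t\leq1$. Let $u\in\An_{a/2}$, and suppose that $\Omega$ is constant within distance $10\delta$ of $\|u\|$. If $y_i,y_j\in B(u,10\delta)$, then
\[
|\Delta^1_{ij}(\Phi_1u)-\Delta_{ij}^0(u)|\lesssim\ell\,|\Omega|\,d_{ij}.
\]
\end{prop}

\begin{proof}
Let $\zeta(v)=\Omega(\|v\|)v$. The derivative of $c(v,y)$ when both points follow the flow is
\[
\Gamma(v,y)=\langle Q(v)-Q(y),\zeta(v)\rangle-\langle D^2\psi(y)\zeta(y),v-y\rangle.
\]
It vanishes if neither point lies in $\An_{a/2}$. On $\An_{a/4}$,
\[
\nabla_y\Gamma=D^2\psi(y)(\zeta(y)-\zeta(v))+O(|\Omega|\,\|v-y\|)=O(|\Omega|\,\|v-y\|).
\]
At each time, we therefore have
\begin{equation}\label{material}
(\partial_t+\langle\zeta,\nabla\rangle)\Delta_{ij}(v)=\dot w_j-\dot w_i-\Gamma(v,y_j)+\Gamma(v,y_i)=\dot w_j-\dot w_i+O(\delta|\Omega|d_{ij})
\end{equation}
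whenever $y_i,y_j\in B(v,10\delta)$.

The field $g\zeta$ is divergence free and tangent to the sphere. Hence $\sum_j\int_{\Sigma_{ij}}g\langle\zeta,\bn_{ij}\rangle\,d\cH=0$, and we may replace $\partial_t$ by $\partial_t+\langle\zeta,\nabla\rangle$ in \eqref{massder}. As $\dot\pi_i=0$, the numbers $q_i=\dot w_i$ solve \eqref{disceq} with $s_i=0$ and $\lambda=C\delta|\Omega|$.

By Lemma \ref{lem:discrete}, \eqref{material} is $\lesssim\ell|\Omega|d_{ij}$ in absolute value at $v=\Phi_tu$. Since $\Phi_t$ is an isometry on $B(u,10\delta)$, the distance $d_{ij}$ varies by a bounded factor. It remains to integrate in $t$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Faces that are nearly tangent to a radius}
Fix $\varphi\in\Sph$ and an interval $[\alpha,\beta]\subset[a,1-\ell]$ of length $N\ell$, where $N\geq1$ is an integer. For $1\leq m\leq N$, let
\[
t_m=\alpha+m\ell,\qquad I_m=\,]t_m-\ell,t_m],\qquad u_m=t_m\varphi.
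\]
A small motion of a face may change $Q_n$ on a long part of the radius, if the face is nearly parallel to it and very close to it. We say that $m$ is \emph{$\eta$-critical} if there are distinct sites $y_i,y_j\in B(u_m,5\delta)$ such that
\[
|\langle\bn_{ij},\varphi\rangle|\leq\eta\qquad\text{and}\qquad\dist(u_m,H_{ij})\leq\eta\ell.
\]
The first condition involves only two observations, but the second one involves the whole sample.

\begin{lem}\label{lem:wegner}
For $N^{-1/2}\leq\eta\leq1$, the number of $\eta$-critical indices is $\lesssim N\eta^2$ w.o.p.
\end{lem}

\begin{proof}
We may assume that $\eta\leq1/2$. Note that $\eta\geq\sqrt\ell$. Let $k=\lceil(\log n)^2\rceil$, and let $R\geq10\delta/\ell$ be an integer with $R\lesssim1$, to be chosen below. Let $\mathcal M$ be a set of $k$ indices at mutual distance at least $4R$. We claim that
\begin{equation}\label{joint}
\PP(\text{the sample is good and every }m\in\mathcal M\text{ is }\eta\text{-critical})\leq(\Lambda\eta^2)^k
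\end{equation}
for some $\Lambda\lesssim1$.

Fix an orthonormal basis of $\varphi^\perp$. A pair that makes $m$ critical satisfies $|\langle\bn_{ij},e_m\rangle|\geq1/(2\sqrt d)$ for some vector $e_m$ of this basis. At the price of a factor $d^k$, we prescribe the vectors $e_m$. Call $\mathcal A$ the resulting event.

Let $\vartheta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $]-2,2[$. For $\omega\in\RR^{\mathcal M}$, let $\Phi^\omega$ be the twist at time $1$ associated with
\[
\Omega_\omega(t)=\sum_{m\in\mathcal M}\frac{\omega_m\ell}{t_m}\,\vartheta\Big(\frac{t-t_m}{R\ell}\Big)\big(e_m\varphi^T-\varphi e_m^T\big).
\]
The terms have disjoint supports. Thus $\Phi^\omega\Phi^{\omega'}=\Phi^{\omega+\omega'}$ and $|\Omega_\omega|\leq C\|\omega\|_\infty/R$. Let $\omega$ be uniform on $[-1,1]^{\mathcal M}$ and independent of the sites $y$. Then $\PP(y\in\mathcal A)=\PP(\Phi^\omega y\in\mathcal A)$.

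Condition on $y$, and suppose that $\Phi^\omega y\in\mathcal A$ for some $\omega$ in the cube. Then all the samples $\Phi^{\omega'}y$, with $\omega'$ in the cube, are admissible. Near $u_m$, the twist is a rotation of angle $O(\ell)$, which changes $x_j-x_i$ by $O(\ell d_{ij})$. So, in the untwisted sample, the pair that makes $m$ critical satisfies
\begin{equation}\label{pairs}
y_i,y_j\in B(u_m,6\delta),\qquad|\langle\bn_{ij},\varphi\rangle|\leq2\eta,\qquad|\langle\bn_{ij},e_m\rangle|\geq\frac1{3\sqrt d}.
\end{equation}
Fix one such pair $(i,j)$ for each $m\in\mathcal M$, and define
\[
Z_m(\omega)=\frac{\Delta_{ij}^\omega(u_m)}{\ell\,\langle x_j-x_i,e_m\rangle}.
\]
Apply Proposition \ref{prop:twist} to the sample $\Phi^\omega y$ and to $\Omega_{\omega'-\omega}$. Since
\[
\Phi^{\omega'-\omega}u_m=u_m+\ell(\omega'_m-\omega_m)(e_m+O(\ell)),
\]
we obtain
\[
|Z_m(\omega')-Z_m(\omega)+\omega_m'-\omega_m|\lesssim R^{-1}\|\omega'-\omega\|_\infty,
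\]
with a hidden exponent that does not depend on $R$. Choose $R$ so that this implies $\|Z(\omega')-Z(\omega)\|_\infty\geq\frac12\|\omega'-\omega\|_\infty$. If the chosen pairs make all the indices critical, then $\|Z(\omega)\|_\infty\leq C\eta$. This confines $\omega$ to a cube of side $C\eta$, which has probability at most $(C\eta)^k$.

The balls $B(u_m,6\delta)$ are disjoint, and the observations are independent with a bounded density. The expected number of choices of pairs satisfying \eqref{pairs} is thus at most $(Cn^2\delta^{2d}\eta)^k$. This proves \eqref{joint}.

Finally, let $V$ be the number of critical indices in one residue class modulo $4R$. By \eqref{joint},
\[
\EE\big[V(V-1)\cdots(V-k+1)\mathbf 1_{\rm good}\big]\leq(\Lambda N\eta^2)^k.
\]
Hence the probability that the sample is good and $V\geq k+3\Lambda N\eta^2$ is at most $3^{-k}$. We conclude by summing over the $4R$ classes, since $N\eta^2\geq1$.
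\end{proof}

We also need a version of the Efron-Stein inequality that allows an exceptional event. From now on, the second sample is an independent copy of the first.

\begin{lem}\label{lem:ES}
Let $Z$ be a function of the sample with $|Z|\leq n^C$, and let $v\geq n^{-C}$. If $\sum_k(Z-Z^{(k)})^2\leq v^2$ w.o.p., then $|Z-\EE Z|\lesssim v$ w.o.p.
\end{lem}

\begin{proof}
Let $\EE_k$ be the conditional expectation given $X_1,\dots,X_k$. Then
\[
Z-\EE Z=\sum_k(\EE_k-\EE_{k-1})(Z-Z^{(k)}).
\]
Let $\mathcal G$ be the event of the assumption, $\xi_k=(Z-Z^{(k)})\mathbf 1_{\mathcal G}$, and $M=\sum_k(\EE_k-\EE_{k-1})\xi_k$. We have $\EE|Z-\EE Z-M|\leq n^C\PP(\mathcal G^c)$. For $q\geq2$, Burkholder's inequality and the dual form of Doob's inequality \cite{Bur} give
\[
\|M\|_{q}\leq Cq\,\Big\|\sum_k(\EE_k+\EE_{k-1})\xi_k^2\Big\|_{q/2}^{1/2}\leq Cq^{3/2}v.
\]
Take $q=(\log n)^2$ and apply Markov's inequality to both terms.
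\end{proof}

\subsection{The upper bound}

\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{hyp} holds, and let $0<a<1$. There is $C=C(\nu,a)$ such that the following holds with probability $1-O(n^{-D})$ for every $D$. For all $\varphi\in\Sph$ and all $a\leq\alpha\leq\beta\leq1$,
\[
\Big\|\int_\alpha^\beta(Q_n-Q)(t\varphi)\,dt\Big\|\leq(\log n)^Cn^{-3/(2d)}\sqrt{\beta-\alpha}.
\]
In particular, for all $u$ with $a\leq\|u\|<1$,
\[
\|S_n(u)-S(u)\|\leq\frac{(\log n)^C\,n^{-3/(2d)}}{\sqrt{1-\|u\|}}.
\]
\end{thm}

\begin{proof}
We may assume that $a<1/4$. We first fix $\varphi$ and an interval $[\alpha,\beta]$ of length $N\ell$, as above. Let
\[
Y(\varphi')=\int_\alpha^\beta(Q_n-Q)(t\varphi')\,dt,\qquad\tau_0=\frac\ell{\sqrt N}\geq\ell^{3/2}.
\]
The bound to be proved is $\|Y\|\lesssim\ell^2\sqrt N$. Recall that $\|Q_n-Q\|\leq C\delta$ on $\An_{a/16}$ for admissible samples.

Let $\eta_m$ be the smallest $\eta\in[N^{-1/2},1]$ for which $m$ is $\eta$-critical, with $\eta_m=1$ if there is none. Lemma \ref{lem:wegner} for dyadic multiples of $N^{-1/2}$ shows that, w.o.p.,
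\begin{equation}\label{sumeta}
\sum_m\eta_m^{-1}\leq\sum_m\eta_m^{-2}\lesssim N.
\end{equation}
For $t\in I_m$, let $\mathsf d(t)$ be the distance from $t\varphi$ to the union of the $H_{ij}$ such that $y_i,y_j\in B(u_m,5\delta)$. For a good sample, there are $\lesssim1$ such hyperplanes, and
\begin{equation}\label{length}
\big|\{t\in I_m:\mathsf d(t)\leq\tau\}\big|\lesssim\tau/\eta_m\qquad\text{for all }\tau\geq\tau_0.
\end{equation}
Indeed, let $\theta=\max(|\langle\bn_{ij},\varphi\rangle|,\tau/\ell)$. The hyperplane $H_{ij}$ contributes a length at most $2\tau/\theta$. If it contributes at all, then $\dist(u_m,H_{ij})\leq2\theta\ell$, so that $\eta_m\leq2\theta$.

\smallskip\noindent\emph{Step 1. Smoothing below the size of a cell.} Let $\widetilde Y$ be the average of $\int_\alpha^\beta(Q_n-Q)(t\varphi+z)\,dt$ over the ball $\|z\|\leq\tau_0$. If $\mathsf d(t)>\tau_0$, then $Q_n$ is constant on $B(t\varphi,\tau_0)$. By \eqref{sumeta} and \eqref{length}, the other values of $t$ have total length $\lesssim N\tau_0$. As $Q$ is Lipschitz on $\An_{a/2}$, we obtain w.o.p.
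\begin{equation}\label{step1}
\sup_{\|\varphi'-\varphi\|\leq\tau_0}\|Y(\varphi')-\widetilde Y\|\lesssim N\ell\tau_0=\ell^2\sqrt N.
\end{equation}

\smallskip\noindent\emph{Step 2. Fluctuations.} W.o.p., both samples are good and all the measures $\nu_n^{(k)}$ and $\nu_n^{-k}$ are admissible. Fix $k$ and $m$, and write $\gamma=\gamma_k(u_m)$.

Suppose first that $y_k,y_k'\notin B(u_m,3\delta)$. Let $t\in I_m$ and $\|z\|\leq\tau_0$. If $v=t\varphi+z$ lies in $L_i\cap L_j^{(k)}$ with $i\neq j$, then $\Delta_{ij}(v)\leq0\leq\Delta_{ij}^{(k)}(v)$. By Proposition \ref{prop:resample}, $\dist(v,H_{ij})\leq\Lambda\gamma$ for some $\Lambda\lesssim1$. For fixed $t$, the proportion of $z$ for which this happens is therefore
\[
\lesssim\frac{\gamma}{\gamma+\tau_0}\,\mathbf 1\{\mathsf d(t)\leq\Lambda\gamma+\tau_0\}.
\]
By \eqref{length}, its integral over $I_m$ is $\lesssim\gamma/\eta_m$. If $y_k$ or $y'_k$ lies in $B(u_m,3\delta)$, then $\gamma\gtrsim\ell$, and the whole length of $I_m$ is $\lesssim\gamma/\eta_m$. Consequently,
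\[
\|\widetilde Y-\widetilde Y^{(k)}\|\lesssim\ell\sum_m\frac{\gamma_k(u_m)}{\eta_m}.
\]
Using \eqref{gammasum} for both samples, and $n^{-1}\ell^{2-d}=\ell^2$, we find
\[
\sum_k\|\widetilde Y-\widetilde Y^{(k)}\|^2\lesssim\ell^4\sum_{m,m'}\frac{(1+|m-m'|)^{2-d}}{\eta_m\eta_{m'}}\lesssim\ell^4\sum_m\eta_m^{-2}\lesssim\ell^4N.
\]
The second inequality holds because $d\geq3$, so that the row sums of the kernel are $O(\log n)$. By Lemma \ref{lem:ES}, $\|\widetilde Y-\EE\widetilde Y\|\lesssim\ell^2\sqrt N$ w.o.p.

\smallskip\noindent\emph{Step 3. Bias.} Let $\|\varphi'-\varphi\|\leq\sqrt\ell$. Choose $\Omega$ constant on $[3a/4,\infty[$, with $|\Omega|\leq C\sqrt\ell$ and $\Phi_1\varphi=\varphi'$. Consider a good sample and $t\in[\alpha,\beta]$.

If $t\varphi\in L_i$ and $t\varphi'\in L_j^1$ with $i\neq j$, then $y_i,y_j\in B(t\varphi,\delta)$ and $\Delta^0_{ij}(t\varphi)\leq0\leq\Delta_{ij}^1(t\varphi')$. Proposition \ref{prop:twist} gives $\mathsf d(t)\lesssim\ell^{3/2}\leq\tau_0$. W.o.p., these values of $t$ have total length $\lesssim N\tau_0$.

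For the other values, the index is the same before and after the twist. As $Q\circ\Phi_1-Q$ is $C\sqrt\ell$-Lipschitz, we then have
\[
\|(Q_n^1-Q)(t\varphi')-(Q_n-Q)(t\varphi)\|\leq C\delta\sqrt\ell.
\]
Thus $\|Y^1(\varphi')-Y(\varphi)\|\lesssim\ell^2\sqrt N$ w.o.p. These variables are bounded, and the twist preserves the law of the sample. Hence
\begin{equation}\label{rotate}
\|\EE Y(\varphi')-\EE Y(\varphi)\|\lesssim\ell^2\sqrt N.
\end{equation}

Let $\mathcal C$ be the cap $\{\varphi'\in\Sph:\|\varphi'-\varphi\|\leq\sqrt\ell\}$, and let $h=\psi_n-\psi$ with $h(0)=0$. The average of $\EE Y$ over $\mathcal C$ is the integral of $|\mathcal C|^{-1}\|u\|^{1-d}\,\nabla\EE h(u)$ over the sector $[\alpha,\beta]\,\mathcal C$. Cut this sector into at most $1+N\sqrt\ell\leq2\sqrt N$ pieces $P$ of radial length at most $\sqrt\ell$. Each function $|\mathcal C|^{-1}\|u\|^{1-d}\mathbf 1_P$ has total variation at most $C$. After an integration by parts, each piece contributes at most $C\osc_P\EE h$, which is $\lesssim\ell^2$ by Lemma \ref{lem:mean}.

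With \eqref{rotate}, this gives $\|\EE Y(\varphi)\|\lesssim\ell^2\sqrt N$. By \eqref{step1}, the same bound holds for $\EE\widetilde Y$.

\smallskip\noindent\emph{Step 4. Uniformity.} We have shown that, w.o.p., $\|Y(\varphi')\|\lesssim\ell^2\sqrt N$ for all $\varphi'$ within distance $\ell^{3/2}$ of $\varphi$. Take a union bound over an $\ell^{3/2}$-net of directions and over the endpoints $\alpha,\beta\in(a+\ell\mathbb Z)\cap[a,1-\ell]$.

An arbitrary interval of length at least $4\ell$ in $[a,1]$ contains one of these intervals, up to a length $3\ell$ that contributes $\lesssim\ell^2$. For shorter intervals, the bound $\|Q_n-Q\|\lesssim\ell$ is enough.
\end{proof}

The uniformity in the direction allows us to treat the risk measure of \cite{BBT}. Denote its empirical version by $\rho^S_{\alpha,n}=\sup_\varphi\|S_n(\alpha\varphi)\|_1$.

\begin{cor}
Suppose that Assumption \ref{hyp} holds, and let $0<a<1$. There is $C=C(\nu,a)$ such that, almost surely, for all large $n$ and all $\alpha\in[a,1[$,
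\[
|\rho^S_{\alpha,n}-\rho^S_\alpha|\leq\frac{(\log n)^C\,n^{-3/(2d)}}{\sqrt{1-\alpha}}.
\]
The same bound holds for the Hausdorff distance between the contours $S_n(\alpha\Sph)$ and $S(\alpha\Sph)$.
\end{cor}

\begin{proof}
Both quantities are at most $\sqrt d\,\sup_\varphi\|S_n(\alpha\varphi)-S(\alpha\varphi)\|$. Apply Theorem \ref{thm:upper} and the Borel-Cantelli lemma.
\end{proof}

\subsection{The lower bound}
The exponent of Theorem \ref{thm:upper} cannot be improved, even on average over directions and levels.

\begin{thm}\label{thm:lower}
Suppose that Assumption \ref{hyp} holds, and let $O$ be a nonempty open subset of the open unit ball. There is $C=C(\nu,O)$ such that
\[
\lim_{n\to\infty}\PP\Big(\int_O\|S_n-S\|\,du\geq(\log n)^{-C}n^{-3/(2d)}\Big)=1.
\]
In contrast, $\int_O\|Q_n-Q\|\,du\geq n^{-1/d}/C$ for every sample.
\end{thm}

\begin{proof}
After shrinking $O$ and choosing $a$, we may assume that $O=\{t\varphi:t\in I,\varphi\in\mathcal C\}\subset\An_a$, for an open interval $I$ and an open cap $\mathcal C$. Constants may now depend on $O$. For large $C$, the balls of radius $\ell/C$ around the observations have $\nu$-measure at most $U_d(O)/2$. This proves the last assertion.

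Let $\rho=\Lambda\delta$, where $\Lambda$ is a power of $\log n$ to be chosen. Let $\varphi_0$ belong to the cap $\mathcal C'$ concentric with $\mathcal C$ and of half its radius. Define
\[
\chi(t\varphi)=\vartheta_1(t)\,\vartheta_2\big((\varphi-\varphi_0)/\rho\big),\qquad\Theta=\chi\circ F,
\]
where $\vartheta_1$ is a fixed bump function on $I$, and $\vartheta_2$ is a fixed bump function on $\RR^d$ with $\vartheta_2(0)=1$. The support $D$ of $\chi$ is a tube of volume $\asymp\rho^{d-1}$.

The variable $G=\int\Theta\,d(\nu_n-\nu)$ has variance $v^2\asymp\rho^{d-1}/n$. Since $n\rho^{d-1}\to\infty$, the Berry-Esseen theorem gives
\begin{equation}\label{anticonc}
\sup_{t\in\RR}\PP\big(|G-t|\leq2v/\log n\big)\longrightarrow0,
\end{equation}
uniformly in $\varphi_0$. Write $G=Y+\mathcal R$, where
\[
Y=\int\langle\nabla\Theta(Q),Q_n-Q\rangle\,dU_d
\]
and $\mathcal R$ is the integral of the Taylor remainder of $\Theta$ between $Q$ and $Q_n$.

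For admissible samples, this remainder is at most $C\Lambda^{-2}$ in absolute value, and it vanishes outside the $\delta$-neighborhood of $D$. As in Step 2 above, Proposition \ref{prop:resample} shows that, w.o.p., $Q_n$ and $Q_n^{(k)}$ differ on a subset of $B(u,\delta)$ of volume $\lesssim\ell^{d-1}\gamma_k(u)$, for all $u\in\An_{a/2}$. Let $D'$ be the $2\delta$-neighborhood of $D$. We get $|\mathcal R-\mathcal R^{(k)}|\lesssim\Lambda^{-2}\ell^{-1}\int_{D'}\gamma_k$. By \eqref{gammasum},
\[
\sum_k(\mathcal R-\mathcal R^{(k)})^2\lesssim\frac1{\Lambda^4\ell^2n}\int_{D'}\int_{D'}\|u-u'\|^{2-d}\,du\,du'\lesssim\frac{\rho^{d+1}}{\Lambda^4\ell^2n}\lesssim\frac{v^2}{\Lambda^2}.
\]
The hidden exponents do not depend on $\Lambda$. By Lemma \ref{lem:ES}, we can choose $\Lambda$ so that $|\mathcal R-\EE\mathcal R|\leq v/\log n$ w.o.p. Then \eqref{anticonc} shows that $|Y|\geq v/\log n$ with probability tending to one.

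The field $V=\nabla\Theta(Q)=(D^2\psi)^{-1}\nabla\chi$ satisfies $\|\partial_tV(t\varphi)\|\leq C/\rho$. Moreover, $(Q-Q_n)(t\varphi)$ is the derivative in $t$ of $(1-t)(S_n-S)(t\varphi)$. An integration by parts along the radii gives $|Y|\leq C\rho^{-1}\int_D\|S_n-S\|$. Therefore, with probability tending to one uniformly in $\varphi_0$,
\[
\frac1{\rho^{d-1}}\int_D\|S_n-S\|\,du\gtrsim\rho^{2-d}v\gtrsim\ell^{3/2}.
\]
By Markov's inequality, with probability tending to one, this holds for at least half of the directions $\varphi_0\in\mathcal C'$. Integrating over $\varphi_0$ completes the proof.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conc}

Under Assumption \ref{hyp}, averaging along a sign curve improves the exponent of the empirical quantile function from $1/d$ to exactly $3/(2d)$. This gives a statistical reason to use center-outward superquantiles. For three-dimensional data, the error drops from $n^{-1/3}$ to $n^{-1/2}$, up to logarithms, without any regularization.

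Several questions are not settled here. Our constants depend on the lowest level $a$. For the expected shortfall function $E$ of \cite{BBT}, Theorem \ref{thm:upper} therefore covers the increments $\beta E(\beta\varphi)-\alpha E(\alpha\varphi)$ between positive levels, but not $E$ itself. Theorem \ref{thm:lower} concerns the function $S_n$. It is not a minimax bound, and it gives no lower bound for the scalar $\rho^S_{\alpha,n}$. We have not identified the powers of the logarithm, nor a limit distribution. Finally, it would be of interest to treat distributions with unbounded support, as well as the entropic estimator of \cite{BBT} when its regularization parameter tends to zero.

\end{document}
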